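# Manipulation-Proof Aggregation of Sample-Split Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averaging over many splits stabilizes a cross-fit estimate when the splits are honestly random. We ask how many are needed when the splits are fixed in advance, but the researcher may reorder the rows after seeing the data. We determine the answer up to constants. Suppose that the nuisance estimator has squared error of order $d/n$, with exponential tails. One randomly drawn list of splits keeps conventional inference valid for all $n!$ orderings simultaneously, provided that it calls for many more than $(\sqrt n+d)\log n$ model fits. No shorter list does so, whatever the number of folds.

**Keywords:** Sample-splitting, Cross-fitting, Reproducibility, Specification search

**JEL:** C12, C14, C18

## 1. Introduction

Cross-fitting allows a researcher to estimate nuisance functions with machine learning and still report a conventional confidence interval. The justification requires that the folds be chosen without regard to the data. In software, a fold is a set of row numbers, and so the estimate depends on which observation occupies which row.

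Ritzwoller and Romano (2023) show that the choice of folds can decide the significance of estimates in applied economics. They give a rule for averaging over splits until two honest researchers would probably agree. They motivate the problem by the incentive to report significant results, and they note that their guarantee does not bind a researcher who searches. Registering a seed does not bind such a researcher either. Someone who knows the folds can sort the file, and the result will replicate exactly from the posted code and data. Averaging over every possible split removes this discretion, at an exponential cost. How much of that cost is necessary?

We answer this question. Consider nuisance estimators whose squared error is of order $d/n$, with exponential tails. Under the best list of splits that requires $m$ model fits, the largest distortion attainable by reordering the rows has order

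$$
\sqrt{\frac{d\log n}{nm}}+\frac{\log n}{m}. \tag{1.1}
$$

The upper and lower bounds match for $d$ and $m$ between $\log n$ and $n^{1-\epsilon}$. Thus, distortion is negligible relative to sampling error if and only if $m$ is large relative to $(\sqrt n+d)\log n$. For estimators that converge at the customary rate $n^{-1/4}$ or faster, the threshold is $\sqrt n\log n$. This is far more than honest cross-fitting needs, and far less than leave-one-out estimation uses.

Section 2 shows that a cross-fit Lasso adjustment in a randomized experiment can be manipulated under any list of splits below this threshold. The manipulation moves every repetition in the same direction, and finding it requires no model fits. Section 3 shows that a random list above the threshold protects every estimator in the class. Section 4 obtains the remaining term of (1.1), and shows that even adjustment by a training-sample mean requires many more than $\sqrt n$ fits. Section 5 gives recommendations. Proofs are in the appendices.

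The main difficulty lies in the lower bounds, which must hold for arbitrary lists of splits, including carefully balanced ones. We treat the second term of (1.1) with a pigeonhole construction. For the first, we represent row positions as unit vectors and show that any such system contains many small subsets that are far from orthogonal.

### 1.1 Related Literature

Repeated cross-fitting is recommended by Chernozhukov et al. (2018) and analyzed by Ritzwoller and Romano (2023) and Fava (2025). Naimi et al. (2024) and Karim and Fu (2026) study sensitivity to seeds and splitting choices. These papers treat the splits as independent of the data. Fuchs and Krautenbacher (2016) choose lists of splits to minimize variance.

The closest work is Wu (2026), who studies a fixed schedule of small test sets under one shuffle of the observations. That paper includes certificates, computed from a complete table of scores, that no shuffle reverses a comparison of two classifiers. We instead characterize the number of fits needed for valid inference under all shuffles, over all schedules and a class of estimators. Shumailov et al. (2021) study attacks on stochastic gradient descent that only reorder data.

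Our upper bound is a union bound over the analyst's choices, a device familiar from adaptive data analysis (Dwork et al., 2015). The proof of Lemma C.2 adapts an argument of Erdős and Spencer (1974) for the discrepancy of small subgraphs, and combines it with the inequality of Welch (1974). Bollobás and Scott (2011) give related bounds for the effect of a permutation on the overlap of two graphs.

## 2. The Manipulability of Sample-Split Statistics

The data $D=(D_i)_{i=1}^n$ are independent draws from $P$. The parameter is $\theta=\mathbb E[\psi(D_1,\eta_0)]$, where $\psi$ is a score and $\eta_0$ is a nuisance parameter. A learner $\hat\eta$ estimates $\eta_0$. For now, it is deterministic and symmetric in its training observations. All of these objects may depend on $n$.

Let $n=kb$, with $k\ge2$. A *cross-split* $\mathsf r=(\mathsf s_j)_{j=1}^k$ partitions the row positions $[n]$ into $k$ folds of size $b$. Writing $\tilde{\mathsf s}$ for the complement of $\mathsf s$, the cross-fit estimate and its infeasible oracle counterpart are

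$$
a(\mathsf r,D)=\frac1n\sum_{j=1}^k\sum_{i\in\mathsf s_j}\psi\big(D_i,\hat\eta(D_{\tilde{\mathsf s}_j})\big)
\qquad\text{and}\qquad
a_0=\frac1n\sum_{i=1}^n\psi(D_i,\eta_0).
$$

A *design* is a list $(\mathsf r_1,\dots,\mathsf r_g)$ of cross-splits. It requires $m=gk$ fits. An *ordering* is a permutation $\pi$ that places observation $i$ in position $\pi(i)$. Let $D^\pi$ be the reordered data, and set

$$
a_u(\pi)=a(\mathsf r_u,D^\pi),\qquad a(\pi)=\frac1g\sum_{u=1}^g a_u(\pi).
$$

The researcher sees the data and the design, and then chooses $\pi$. The oracle $a_0$ is unaffected by this choice.

Throughout, $\epsilon\in(0,1/2]$ is fixed. Positive constants $c$, and the meaning of "for large $n$," depend only on $\epsilon$.

### 2.1 A Randomized Experiment

All of our lower bounds use one experiment. Each unit has a covariate $X_i$, uniform on $J$ cells, a treatment $W_i$, and an outcome $Y_i$. The treatment and outcome are uniform on $\{-1,1\}$, and the three variables are independent. The effect of treatment on the probability of success is estimated with the regression-adjusted score

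$$
\psi(D_i,\eta)=W_i\big(Y_i-\eta(X_i)\big).
$$

Here $\theta=0$ and $\eta_0=0$, and the oracle has standard error $n^{-1/2}$. Let $K=n/J$ be the expected size of a cell. The *type* of a unit is $(W_i,Y_i)$.

To see the problem, take $J=1$, adjust by the training mean of the outcome, and use one two-fold cross-split. Put the units of type $(1,1)$ in the first fold and those of type $(-1,-1)$ in the second, and divide the other types evenly. The fold means of $W$ and $Y$ are then close to $1/2$ in one fold and $-1/2$ in the other. The estimate is close to $1/4$, however large the sample.

### 2.2 Repeated Cross-Fitting

Repetition dilutes this manipulation, but slowly. Let $S_x$ and $N_x$ be the sum of the outcomes and the number of units in cell $x$ of the training sample. The Lasso regression on cell indicators is

$$
\hat\eta(x)=\operatorname{sign}(S_x)\,(|S_x|-\lambda)_+/N_x, \tag{2.1}
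$$

with $\hat\eta(x)=0$ in an empty cell. Take $J=\lceil n^{1-\epsilon/2}\rceil$ and $\lambda=40\sqrt{K\log n}$. Under honest splitting this learner is very accurate: its squared error is $O_P(\log n/n)$, by Lemma B.1.

**Theorem 2.1.** *With probability tending to one, the data have the following property for the learner (2.1). For every design with $m\le n^{1-\epsilon}$, and every $L$ with $gn^{\epsilon}\le L\le n\log n$, a fraction at least $e^{-L}$ of the orderings satisfy*

$$
\min_{u\le g}a_u(\pi)\ \ge\ a_0+c\min\left\{1,\frac{L}{ng\log k}\right\}.
$$

*A fraction at least $e^{-L}$ also move every $a_u(\pi)$ down by the same amount.*

Take $L=n\log n$. If $g\log k=o(\sqrt n\log n)$, then the researcher can produce an estimate of either sign that is arbitrarily many standard errors from zero.

Every cross-split moves. The conclusion therefore applies to the mean, the median, and any trimmed mean of the $a_u(\pi)$, including versions that stop sequentially at or before $g$.

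Additional folds are of little help, since $k$ enters only through its logarithm. A single cross-split with as many as $n^{1-\epsilon}$ folds can be moved by a constant.

The construction is simple. Each cell is assigned about $\log n/\log k$ cross-splits. Some of its units of type $(1,1)$ are then placed in positions that share a fold in each of those cross-splits. Such positions exist in any design, and they can be found by sorting.

## 3. Manipulation-Proof Aggregation

We seek a design under which the researcher's choice is irrelevant to first order.

**Definition 3.1** (Manipulation-proofness). A sequence of designs, possibly random, is *manipulation-proof* for a given distribution, score, and learner if

$$
\max_\pi|a(\pi)-a_0|=o_P(n^{-1/2}).
$$

The average of $a(\pi)$ over all orderings is the average of $a(\mathsf r,D)$ over all cross-splits. Under Definition 3.1, therefore, every ordering reproduces the complete average up to a negligible error. In the terminology of Ritzwoller and Romano (2023), this is reproducibility across orderings with error rate zero, on data sets of probability tending to one.

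> **Algorithm 1: Aggregation with a Public Design**
>
> 1. A party other than the researcher draws $g$ cross-splits, independently and uniformly, and publishes them.
> 2. The researcher arranges the rows in any order $\pi$.
> 3. The researcher reports $a(\pi)$.

The design may be published before the study begins and reused across studies. We require only that it be independent of the data, and that the distribution, score, and learner not be chosen as functions of it.

### 3.1 Simultaneous Validity

Train the learner on $n-b$ independent observations. Let $\Delta=\psi(\cdot,\hat\eta)-\psi(\cdot,\eta_0)$, and define

$$
V=\int\Delta^2\,dP\qquad\text{and}\qquad B=\int\Delta\,dP.
$$

**Assumption 3.1** (Accuracy). There are constants $A\ge1$, $d\ge1$, and $d_0\ge0$ such that $|\psi|\le A$ and, for all $t\ge0$,

$$
P\{nV>A^2(d+t)\}\le e^{-t}\qquad\text{and}\qquad P\{n|B|>A(d_0+t)\}\le e^{-t}.
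$$

This is the usual form of an oracle inequality. It holds, for example, for bounded least squares over a convex class containing the truth, where $d/n$ is the fixed point of the local Rademacher complexity (Bartlett et al., 2005). For the doubly robust score with bounded outcomes and strict overlap, both $V$ and $|B|$ are bounded by a multiple of the squared nuisance errors, so one can take $d_0=d$. In an experiment with known assignment probabilities, $B=0$. No stability condition is imposed, and the learner may fit its training data perfectly.

**Theorem 3.1.** *Suppose that Assumption 3.1 holds and that the design is drawn as in Algorithm 1. Let $\Pi$ be a set of at most $e^L$ orderings, which may depend on the data but not on the design. For $\delta\in(0,1)$, put $h=L/g+\log(4/\delta)$. With probability at least $1-\delta$,*

$$
\max_{\pi\in\Pi}|a(\pi)-a_0|\le\frac An\left(8\sqrt{kdh}+17kh+d_0\right).
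$$

The set of all orderings is covered by $L=n\log n$. A choice among $N$ independently drawn public designs adds $\log N$ to $L$. Randomized or order-dependent learners are covered if each cross-split also specifies independent seeds and a uniform order in which training positions are read. The proof is the same in each case.

The researcher's discretion enters only through $L/g$. One ordering must serve all $g$ cross-splits, so it can make each of them only about as unusual as an event of probability $e^{-L/g}$. For fixed $k$ and $A$, with $d\le\sqrt n$ and $d_0=o(\sqrt n)$, discretion is harmless when $L=o(g\sqrt n)$. Theorem 2.1 shows that this boundary is sharp.

Let $\hat s(\pi)$ be the standard deviation of the $gn$ held-out scores computed under the ordering $\pi$.

**Corollary 3.1.** *Suppose that Assumption 3.1 holds with $A$ and $k$ fixed, $d=o(n)$, and $d_0=o(\sqrt n)$. Suppose that the variance of $\psi(D_1,\eta_0)$ is bounded away from zero. If*

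$$
\frac{g}{(\sqrt n+d)\log n}\to\infty,
$$

*then Algorithm 1 is manipulation-proof, and*

$$
P\left\{|a(\pi)-\theta|\le z_{1-\alpha/2}\,\hat s(\pi)/\sqrt n\ \text{ for every }\pi\right\}\to1-\alpha .
$$

Thus, the conventional interval needs no widening. The protection is paid for entirely in computation.

### 3.2 Arbitrary Learners

Assumption 3.1 can be dropped at a larger, but still nearly linear, cost. Let $q_-$ and $q_+$ be lower and upper quartiles of $a(\mathsf r,D)$ given $D$, for a uniform cross-split $\mathsf r$.

**Proposition 3.1.** *For any data, score, and learner, suppose that $g\ge8\{n\log n+\log(2/\delta)\}$. With probability at least $1-\delta$ over the design in Algorithm 1, the median of $a_1(\pi),\dots,a_g(\pi)$ lies in $[q_-,q_+]$ for every $\pi$. Moreover, if $a(\mathsf r,D)=a_0+o_P(n^{-1/2})$, then $q_\pm=a_0+o_P(n^{-1/2})$.*

Hence, whenever honest cross-fitting is equivalent to the oracle, $O(n\log n)$ public cross-splits protect the median.

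## 4. The Cost of Manipulation-Proofness

Theorem 2.1 accounts for the second term in (1.1). We now show that the first term is also unavoidable.

### 4.1 Designs as Systems of Vectors

Return to the experiment of Section 2.1, and consider the series learner

$$
\hat\eta(x)=\frac{J}{n-b}\,S_x,\quad\text{truncated to }[-4,4]. \tag{4.1}
$$

When $J=1$, this is the training mean.

Represent the $k$ folds by the vertices of a regular simplex inscribed in the unit sphere of $\mathbb R^{k-1}$. For each position $p$, concatenate the vertices of its folds in the $g$ cross-splits and divide by $\sqrt g$. This gives unit vectors $v_1,\dots,v_n$, of dimension at most $m$, that sum to zero. The fraction of cross-splits that separate $p$ from $p'$ is $(1-1/k)(1-\langle v_p,v_{p'}\rangle)$.

If no cell has more than $2K$ units, then the truncation in (4.1) never binds. Substituting into the definition of $a(\pi)$ gives

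$$
a(\pi)-a_0=\frac J{n^2}\sum_{i\ne j:\,X_i=X_j}W_iY_j\big(\langle v_{\pi(i)},v_{\pi(j)}\rangle-1\big). \tag{4.2}
$$

The researcher benefits by giving the units in a cell positions whose vectors are far from orthogonal. No design can prevent this.

**Theorem 4.1.** *Consider the learner (4.1). With probability tending to one, every design with $m\le n^{1-\epsilon}$ satisfies*

$$
\max_\pi a(\pi)\ge a_0+c\gamma\qquad\text{and}\qquad\min_\pi a(\pi)\le a_0-c\gamma,
$$

*where*

*(i) $\gamma=1/m$, if $J=1$;*

*(ii) $\gamma=\sqrt{J\log n/(nm)}$, if $n^\epsilon\le J\le n^{1-\epsilon}$.*

Part (i) shows that the $\sqrt n$ barrier is not particular to high-dimensional learners. It arises when the nuisance parameter is a single mean.

Identity (4.2) also connects the problem to compressed sensing. Suppose that the Gram matrix of every set of at most $2K$ of the vectors $v_p$ is within $\delta$ of the identity in operator norm. This is the restricted isometry property of Candès and Tao (2005). The terms of (4.2) that depend on $\pi$ are then at most $\delta J/n$ in total absolute value, by (C.1) below. Explicit matrices with this property fall well short of random ones (Bourgain et al., 2011), and we know no explicit design that attains (1.1).

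### 4.2 The Optimal Rate

Call a distribution, score, and learner a *$d$-regular problem* if Assumption 3.1 holds with $d_0=0$ and $A=A_0$, a sufficiently large universal constant. Let $\rho(d,m)$ denote the quantity (1.1).

**Theorem 4.2.** *Let $\log n\le d\le n^{1-\epsilon}$ and $\log n\le m\le n^{1-\epsilon}$.*

*(i) For even $n$, use Algorithm 1 with $k=2$ and $g=\lfloor m/2\rfloor$. In each $d$-regular problem, with probability at least $1-\delta$,*

$$
\max_\pi|a(\pi)-a_0|\le C_\delta\,\rho(d,m),
$$

*where $C_\delta$ depends only on $\delta$.*

*(ii) There is a $d$-regular problem in which, with probability tending to one, every design with at most $m$ fits satisfies*

$$
\max_\pi a(\pi)\ge a_0+c\,\rho(d,m)\qquad\text{and}\qquad\min_\pi a(\pi)\le a_0-c\,\rho(d,m).
$$

We have $\sqrt n\,\rho(d,m)\to0$ exactly when $m/\{(\sqrt n+d)\log n\}\to\infty$. This is therefore the necessary and sufficient number of fits, and independent two-fold cross-splits attain it. No choice of the number of folds, and no balancing of cross-splits against one another, improves the order.

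## 5. Recommendations for Practice

A registered seed should not be read as evidence that the folds were chosen independently of the data. Either the order of the rows must also be outside the researcher's control, or the number of cross-splits must be large.

The first remedy is cheaper when it is available. The design can be drawn after the data file has been deposited. Alternatively, rows can be sorted on a key that the researcher cannot influence. Theorem 3.1 covers a fixed sorting rule with $L=0$, and a choice among $N$ rules with $L=\log N$. Sorting on an identifier assigned by the researcher gives no protection.

Otherwise, we recommend a public random design with few folds and many repetitions. For a given number of fits, the bound in Theorem 3.1 is best at $k=2$, provided that the learner is accurate on half of the sample. As a guide to magnitudes, $\sqrt n\log n$ is about 220 when $n=1{,}000$ and about 920 when $n=10{,}000$.

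Our results have limits. They identify rates, with constants that we have not optimized, and we report no simulations. The upper bound does not protect against searching over scores or learners, or against altering observations. The lower bounds concern cross-splits fixed on row positions and at most $n^{1-\epsilon}$ fits. They do not cover leave-one-out estimation, or estimators that dispense with splitting under stability conditions (Chen et al., 2022).

## Appendix A. Proof of Theorem 2.1

Put $\omega=\sqrt{K\log n}$, so that $\lambda=40\omega$ and $\omega=o(K)$. By Bernstein's inequality and a union bound, with probability tending to one, each of the $4J$ combinations of cell and type has a count within $2\omega$ of $K/4$. Fix such data, a design, and $L$. Every cell has at most $2K$ units for large $n$.

**Targets.** Define

$$
\ell=\min\left\{g,\ \max\left\{1,\left\lfloor\frac{\log n}{2\log k}\right\rfloor\right\}\right\},\qquad
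J'=\min\left\{J,\left\lfloor\frac{L}{K\ell\log k}\right\rfloor\right\},\qquad q=\lfloor K/8\rfloor .
$$

Then $k^\ell\le n^{1-\epsilon}$. Since $K\le n^{\epsilon/2}$ and $L\ge gn^\epsilon$, we have $J'\ge g$ for large $n$.

Assign to each cell $x\le J'$ the $\ell$ cross-splits with indices $(x-1)\ell+1,\dots,x\ell$, modulo $g$. We say that the cell *targets* these cross-splits. Each cross-split is targeted by at least

$$
\left\lfloor\frac{J'\ell}{g}\right\rfloor\ge\frac14\min\left\{\frac{J\ell}{g},\frac{L}{Kg\log k}\right\} \tag{A.1}
$$

cells. In each cell $x\le J'$, select $q$ units of type $(1,1)$ and call them *planted*. At most $n/8$ units are planted.

**Placement.** Draw a uniform ordering, and reveal the positions of the planted units one cell at a time. When cell $x$ is reached, at least $7n/8$ positions are free. Classify them by their folds in the $\ell$ cross-splits that $x$ targets. The largest class has at least $7n/(8k^\ell)$ positions. As $qk^\ell=o(n)$, each planted unit of the cell lands in that class with conditional probability at least $1/(2k^\ell)$. Thus, with probability at least $(2k^\ell)^{-qJ'}$, the planted units of every cell share a fold in each cross-split that the cell targets.

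Condition on any such placement. For a fold $\mathsf s$ of the design, let $f_{\mathsf s}$ be the fraction of the remaining positions that lie in $\mathsf s$. Then $f_{\mathsf s}\le8/(7k)\le4/7$.

The number of unplanted units of a given cell and type that land in $\mathsf s$ is hypergeometric, with at most $K$ draws. By Hoeffding (1963), it differs from its mean by more than $2\omega$ with probability at most $2n^{-8}$. There are $4Jm\le4n^2$ such counts. Hence all are within $2\omega$ of their means with probability at least $1/2$.

The fraction of orderings with both properties is at least

$$
\tfrac12(2k^\ell)^{-qJ'}\ge\tfrac12e^{-2qJ'\ell\log k}\ge\tfrac12e^{-L/4}\ge e^{-L}.
$$

**Effect on the estimate.** Fix such an ordering, a fold $\mathsf s$, and a cell $x$. Let $q_x\in\{0,q\}$ be the number of planted units in the cell. Let $p$ be the number of these that lie in $\mathsf s$, and put $\zeta=p-f_{\mathsf s}q_x$.

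The sums of $W_i$ and of $Y_i$ over the whole cell are each within $8\omega$ of zero. Their sums over the unplanted units are therefore within $8\omega$ of $-q_x$. It follows that their sums over the part of the cell in $\mathsf s$ are within $16\omega$ of $\zeta$. Write $T_x(\mathsf s)$ for the held-out sum of treatments, and $S_x(\tilde{\mathsf s})$ for the training sum of outcomes. Then

$$
|T_x(\mathsf s)-\zeta|\le16\omega\qquad\text{and}\qquad|S_x(\tilde{\mathsf s})+\zeta|\le24\omega .
$$

Let $\hat\eta_{\mathsf s}$ be the Lasso trained on $\tilde{\mathsf s}$. If $\hat\eta_{\mathsf s}(x)\ne0$, then $|S_x(\tilde{\mathsf s})|>40\omega$. In that case $|\zeta|>16\omega$, the sum $T_x(\mathsf s)$ has the sign of $\zeta$, and $\hat\eta_{\mathsf s}(x)$ has the opposite sign. Consequently,

$$
-T_x(\mathsf s)\,\hat\eta_{\mathsf s}(x)\ge0\quad\text{for every cell and every fold.}
$$

If $x$ targets $\mathsf r_u$, then one fold of $\mathsf r_u$ has $p=q$, and so $\zeta\ge3q/7$. For that fold,

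$$
-T_x(\mathsf s)\,\hat\eta_{\mathsf s}(x)\ge\frac{(\zeta-16\omega)(\zeta-64\omega)}{2K}\ge cK .
$$

By (A.1), for every $u$,

$$
a_u(\pi)-a_0=-\frac1n\sum_{\mathsf s\in\mathsf r_u}\sum_xT_x(\mathsf s)\,\hat\eta_{\mathsf s}(x)\ge c\min\left\{\frac\ell g,\frac{L}{ng\log k}\right\}.
$$

Since $\ell\ge\min\{g,\log n/(4\log k)\}$ and $L\le n\log n$, the stated bound follows. Replacing each $W_i$ by $-W_i$ preserves the condition on the counts and reverses the sign of $a_u(\pi)-a_0$. This gives the downward bound. ∎

## Appendix B. Proofs for Section 3

### B.1 Proof of Theorem 3.1

Rescale so that $A=1$. For a fixed fold $\mathsf s$, let $R=b^{-1}\sum_{i\in\mathsf s}\Delta(D_i)$, with the learner trained on $\tilde{\mathsf s}$. Given the training data, the variables $\Delta(D_i)-B$ are independent, centered, and bounded by 4, with variance at most $V$. Since $e^y\le1+y+y^2$ for $|y|\le1$,

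$$
\mathbb E\big[e^{t(R-B)}\mid D_{\tilde{\mathsf s}}\big]\le e^{t^2V/b}\qquad\text{for }|t|\le b/4 .
$$

By Assumption 3.1, $nV$ is stochastically dominated by $d$ plus a standard exponential variable. Thus, $\mathbb E e^{ynV}\le e^{y(d+2)}$ for $0\le y\le1/2$. Likewise, $\mathbb E e^{yn|B|}\le e^{y(d_0+2)}$. By Cauchy–Schwarz and $d+2\le3d$,

$$
\log\mathbb E e^{tR}\le\frac{6dt^2}{nb}+\frac{(d_0+2)|t|}{n}\qquad\text{for }|t|\le b/8. \tag{B.1}
$$

Fix $t\in(0,b/8]$, and let $H=\mathbb E[e^{t(a(\mathsf r,D)-a_0)}\mid D]$ for a uniform cross-split $\mathsf r$. The difference $a(\mathsf r,D)-a_0$ is an average of $k$ variables, each distributed as $R$. Convexity gives $\mathbb EH\le\mathbb Ee^{tR}$. By Markov's inequality, with probability at least $1-\delta/4$,

$$
\log H\le\log\mathbb Ee^{tR}+\log(4/\delta). \tag{B.2}
$$

Now condition on $D$, which fixes $\Pi$. Relabeling a uniform cross-split leaves it uniform. For each fixed $\pi$, the variables $a_u(\pi)$ are therefore independent copies of $a(\mathsf r,D)$, and

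$$
\mathbb E\big[e^{tg(a(\pi)-a_0)}\mid D\big]=H^g .
$$

By Markov's inequality and a union bound, with conditional probability at least $1-\delta/4$,

$$
tg\max_{\pi\in\Pi}\big(a(\pi)-a_0\big)\le g\log H+L+\log(4/\delta). \tag{B.3}
$$

Together, (B.1)–(B.3) show that, with probability at least $1-\delta/2$,

$$
\max_{\pi\in\Pi}\big(a(\pi)-a_0\big)\le\frac{6dt}{nb}+\frac{2h}{t}+\frac{d_0+2}{n}.
$$

Take $t=\min\{b/8,\sqrt{hnb/d}\}$. The right side is at most $8\sqrt{dh/(nb)}+16h/b+(d_0+2)/n$. As $b=n/k$ and $kh\ge2$, this is at most the stated bound. The same argument with $-t$ controls the lower tail. ∎

### B.2 Proof of Corollary 3.1

Apply Theorem 3.1 with $L=n\log n$. For each fixed $\delta$, the hypotheses give $dh/n\to0$ and $h/\sqrt n\to0$. Hence Algorithm 1 is manipulation-proof.

Next, consider the score $\psi'(\cdot,\eta)=\{\psi(\cdot,\eta)-\psi(\cdot,\eta_0)\}^2/(4A)$. It is bounded by $A$ and vanishes at $\eta_0$. At $\hat\eta$, its mean is $V/(4A)$ and its second moment is at most $V/4$. It therefore satisfies Assumption 3.1 with $d_0=d$.

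By Theorem 3.1, the mean squared difference between the $gn$ held-out scores and their oracle values tends to zero in probability, uniformly in $\pi$. By the triangle inequality, $\hat s(\pi)$ is uniformly within $o_P(1)$ of the sample standard deviation of the oracle scores. The coverage statement follows from the central limit theorem for the bounded variables $\psi(D_i,\eta_0)$. ∎

### B.3 Proof of Proposition 3.1

Fix $D$ and $\pi$. Each $a_u(\pi)$ exceeds $q_+$ with probability at most $1/4$, independently across $u$. By Hoeffding's inequality, at least half do so with probability at most $e^{-g/8}$. The same bound holds below $q_-$. A union bound over the $2\cdot n!$ events proves the first claim.

For the second, $|q_\pm-a_0|>y$ implies that $P\{|a(\mathsf r,D)-a_0|>y\mid D\}\ge1/4$. Thus, $P\{|q_\pm-a_0|>y\}\le4P\{|a(\mathsf r,D)-a_0|>y\}$. ∎

### B.4 Accuracy of the Two Learners

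**Lemma B.1.** *In the experiment of Section 2.1, for large $n$ and every $k$, Assumption 3.1 holds with $d_0=0$ and a universal constant $A$. One can take $d=\log n$ for the Lasso (2.1), and $d=J+\log n$ for the series learner (4.1).*

*Proof.* Here $|\psi|\le5$, $B=0$, and $nV=K\sum_x\hat\eta(x)^2$. Replace the training size $n'=n-b$ by a Poisson variable with mean $n'$, keeping the normalization in (4.1). This variable equals $n'$ with probability at least $1/(e\sqrt n)$. So the expectation of a nonnegative statistic in the original model is at most $e\sqrt n$ times its expectation in the Poisson model.

In the Poisson model the cells are independent, and $N_x$ has mean $n'/J\in[K/2,K]$. For $|t|\le2$,

$$
\mathbb Ee^{tS_x}=\exp\{(n'/J)(\cosh t-1)\}\le e^{Kt^2}.
$$

Hence $P\{|S_x|\ge y\}\le2e^{-y^2/(4K)}$ for $0\le y\le4K$. Also, $P\{N_x\le K/4\}\le e^{-K/16}$.

For the series learner, $|\hat\eta(x)|\le\min\{4,2|S_x|/K\}$. For the Lasso, $|\hat\eta(x)|\le1$, and $|\hat\eta(x)|\le4|S_x|/K$ unless $N_x\le K/4$. In both cases,

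$$
P\{K\hat\eta(x)^2>y\}\le3e^{-y/64}\ \text{ for all }y\ge0,\qquad\text{and so}\qquad\mathbb Ee^{K\hat\eta(x)^2/128}\le4 .
$$

In the original model, this gives $\mathbb Ee^{nV/128}\le e\sqrt n\,4^J$ for the series learner.

For the Lasso, $P\{\hat\eta(x)\ne0\}\le2e^{-\lambda^2/(4K)}\le2n^{-2}$. Cauchy–Schwarz then gives $\mathbb Ee^{K\hat\eta(x)^2/256}\le1+3/n$. As $J\le n$, we obtain $\mathbb Ee^{nV/256}\le e^4\sqrt n$ in the original model. Markov's inequality completes the proof in both cases. ∎

## Appendix C. Proofs for Section 4

### C.1 Two Lemmas

The first lemma gives a lower tail bound that remains valid when a sum has only a few nonzero terms. Its second half is the stopping argument of Hoffmann-Jørgensen (1974).

**Lemma C.1.** *Let $\nu\ge1$ be an integer, let $\kappa>0$, and put $\tau=\sqrt{\nu\kappa}/8$. Let $Z$ be a finite sum of independent symmetric variables, each bounded by $\tau$ and each with variance at most $\kappa/(2\nu)$. If $\operatorname{Var}(Z)\ge\kappa$, then $P\{|Z|>\tau\}\ge e^{-2\nu}/8$.*

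*Proof.* Every term in the expansion of $\mathbb EZ^{2\nu}$ is nonnegative. Keep those in which $\nu$ distinct summands each appear twice. Removing fewer than $\nu$ summands leaves total variance at least $\kappa/2$. Therefore,

$$
\mathbb EZ^{2\nu}\ge\frac{(2\nu)!}{2^\nu\,\nu!}\left(\frac\kappa2\right)^\nu\ge\left(\frac{\nu\kappa}4\right)^\nu=(4\tau)^{2\nu}.
$$

Let $p=P\{|Z|>\tau\}$, and let $Z^*$ be the largest absolute partial sum. Lévy's inequality states that $P\{Z^*>y\}\le2P\{|Z|>y\}$ for any sum of independent symmetric variables.

When the absolute partial sum first exceeds $2j\tau$, it is at most $(2j+1)\tau$. For it to exceed $2(j+1)\tau$, some partial sum of the later terms must exceed $\tau$ in absolute value. Apply Lévy's inequality to the later terms, and then to the whole sum in reverse order. This event has conditional probability at most $4p$. Hence $P\{Z^*>2j\tau\}\le(4p)^j$.

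Suppose that $p\le e^{-2\nu}/8$. Since $j+1\le e^j$,

$$
\mathbb EZ^{2\nu}\le\sum_{j\ge0}\{2(j+1)\tau\}^{2\nu}(4p)^j\le2(2\tau)^{2\nu}<(4\tau)^{2\nu},
$$

which is a contradiction. ∎

For a finite family of vectors $(z_i)_{i\in F}$, define

$$
\operatorname{osc}(F)=\max_\sigma\Big\|\sum_{i\in F}\sigma_iz_i\Big\|^2-\min_\sigma\Big\|\sum_{i\in F}\sigma_iz_i\Big\|^2,
$$

where $\sigma$ ranges over $\{-1,1\}^F$. Enlarging $F$ cannot decrease $\operatorname{osc}(F)$, because averaging over the signs of the new vectors adds a constant to the squared norm.

**Lemma C.2.** *Let $z_1,\dots,z_N\in\mathbb R^m$ have norms in $[1/2,1]$, where $n/10\le N\le n$ and $m\le n^{1-\epsilon}$.*

*(i) Every $F\subseteq[N]$ of size $q$ has $\operatorname{osc}(F)\ge q^2/(7m)-q$.*

*(ii) If $n^\epsilon/100\le q\le n^{1-\epsilon}$ and $n$ is large, then some $F$ of size $q$ has $\operatorname{osc}(F)\ge c\,q^{3/2}\sqrt{\log n/m}$.*

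*Proof.* (i) For a standard Gaussian vector $\xi\in\mathbb R^m$,

$$
\|\xi\|\max_\sigma\Big\|\sum_{i\in F}\sigma_iz_i\Big\|\ge\sum_{i\in F}|\langle z_i,\xi\rangle| .
$$

Take expectations, and use $\mathbb E\|\xi\|\le\sqrt m$ and $(\mathbb E|\xi_1|)^2>4/7$. The maximum of the squared norm is at least $q^2/(7m)$. The minimum is at most the mean over uniform signs, which is at most $q$.

(ii) Write $G_{ij}=\langle z_i,z_j\rangle$, and put

$$
\nu=\lfloor\epsilon\log n/8\rfloor,\qquad\kappa=\frac q{256m},\qquad\tau=\frac{\sqrt{\nu\kappa}}8 .
$$

It suffices to find at most $q$ vectors with oscillation at least $2\lfloor q/2\rfloor\tau$.

Suppose first that there are $\lfloor q/2\rfloor$ disjoint pairs $\{i,j\}$ with $|G_{ij}|>\tau$. In each pair, choose signs with $\sigma_i\sigma_jG_{ij}>\tau$, and multiply both by an independent fair sign. The expected squared norm exceeds its mean under uniform signs by at least $2\lfloor q/2\rfloor\tau$, as required.

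Otherwise, delete a maximal collection of such pairs. This leaves a set $I$ of at least $N-q$ indices with $|G_{ij}|\le\tau$ for all distinct $i,j\in I$. Let

$$
I_0=\Big\{i\in I:\sum_{j\in I\setminus\{i\}}G_{ij}^2<\frac N{64m}\Big\}.
$$

We claim that $|I_0|<N/2$. The Gram matrix on $I_0$ has rank at most $m$ and trace at least $|I_0|/4$. Its squared Frobenius norm is thus at least $|I_0|^2/(16m)$. If $|I_0|\ge N/2$, then $|I_0|\ge32m$ for large $n$, and

$$
\sum_{i\ne j\in I_0}G_{ij}^2\ge\frac{|I_0|^2}{16m}-|I_0|\ge\frac{|I_0|^2}{32m}\ge\frac{|I_0|N}{64m}.
$$

This contradicts the definition of $I_0$. Hence $|I\setminus I_0|\ge N/3$.

Let $(\xi_j)_{j\in I}$ be independent. Each equals $1$ with probability $q/(8N)$, equals $-1$ with the same probability, and is otherwise zero. For $i\in I\setminus I_0$, set

$$
Z_i=\sum_{j\in I\setminus\{i\}}\xi_jG_{ij}.
$$

This sum has variance at least $\kappa$. Each term is bounded by $\tau$ and has variance at most $q\tau^2/(4N)$, which is at most $\kappa/(2\nu)$ for large $n$. By Lemma C.1, the expected number of indices with $|Z_i|>\tau$ is at least $Nn^{-\epsilon/4}/24$.

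By the Chernoff bound, $F_1=\{j:\xi_j\ne0\}$ has more than $q/2$ elements with probability at most $e^{-q/12}$. Since $Nn^{-\epsilon/4}/24-Ne^{-q/12}\ge q$, some realization has $|F_1|\le q/2$ and at least $q$ indices with $|Z_i|>\tau$. Let $F_2$ consist of $\lfloor q/2\rfloor$ of these indices outside $F_1$.

Use the signs $\xi_j$ on $F_1$ and $\operatorname{sign}(Z_i)$ on $F_2$. Reversing all of the signs on $F_2$ changes the squared norm by $4\sum_{i\in F_2}|Z_i|\ge4\lfloor q/2\rfloor\tau$. ∎

### C.2 Proof of Theorem 4.1

**Reduction.** Let $U=\sum_{i\ne j:X_i=X_j}W_iY_j$. Its terms are orthogonal, so $\mathbb EU^2\le n^2/J$. With probability tending to one, $|U|\le n\sqrt{\log n/J}$ and every combination of cell and type has between $K/8$ and $K/2$ units. Fix such data and any design. Identity (4.2) then holds.

Divide each cell into two *groups* according to the value $e=W_iY_i$. For units in the same group, $W_iY_j=eY_iY_j$. For units in different groups of one cell, $W_iY_j+W_jY_i=0$. Thus,

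$$
a(\pi)-a_0=\frac J{n^2}\{Q(\pi)-U\},\qquad Q(\pi)=\sum_{\mathcal G}e_{\mathcal G}\sum_{i\ne j\in\mathcal G}Y_iY_j\langle v_{\pi(i)},v_{\pi(j)}\rangle, \tag{C.1}
$$

where $\mathcal G$ ranges over the $2J$ groups. Likewise, $U=\sum_{\mathcal G}e_{\mathcal G}U_{\mathcal G}$, where $U_{\mathcal G}=\sum_{i\ne j\in\mathcal G}Y_iY_j$.

**Families of positions.** Associate with a pair of positions $(p,p')$ the vector $z=(v_p-v_{p'})/2$. We have $\|z\|\le1$. Since the $v_p$ are unit vectors that sum to zero, a uniform pair has $\mathbb E\|z\|^2\ge1/2$. Hence there are $\lfloor n/2\rfloor$ disjoint pairs, at least one third of which have $\|z\|\ge1/2$. Keep those pairs. There are at least $n/7$ of them.

Let $q=\lfloor K/56\rfloor$. Extract $2J$ disjoint families of $q$ pairs, one after another, using Lemma C.2. At most $n/28$ pairs are used, so at least $n/10$ are available at each step. Part (i) of the lemma applies when $J=1$, and part (ii) applies in the other case. For large $n$, in either case,

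$$
\frac J{n^2}\sum_F\operatorname{osc}(F)\ge c\gamma. \tag{C.2}
$$

**A random ordering.** Give two families to each cell, and allocate them to its two groups by a fair coin. In a group with $e=1$, take signs $\sigma$ that maximize $\|\sum_F\sigma_iz_i\|^2$. In a group with $e=-1$, take signs that minimize it. Multiply the signs of each family by an independent fair sign.

In each group, select $q$ units with $Y=1$ and $q$ units with $Y=-1$. For each pair $(p,p')$ in the group's family, put one unit of each kind in its two positions. The unit with $Y=1$ occupies $p$ exactly when the sign of the pair is positive. The selected units of the group then satisfy

$$
\sum_iY_iv_{\pi(i)}=2\sum_F\sigma_iz_i .
$$

Place all other units uniformly at random in the positions that belong to no family. Let $\beta\in[-1,1]$ be the mean of $\langle v_p,v_{p'}\rangle$ over distinct positions of this kind.

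Consider the inner sum in (C.1) for one group. Pairs of selected units contribute $4\|\sum_F\sigma_iz_i\|^2-2q$. Pairs with exactly one selected unit have expectation zero, because of the fair sign. The outcomes of the selected units sum to zero, so the remaining pairs have expectation $\beta(U_{\mathcal G}+2q)$.

The terms $-2q$ and $2\beta q$ cancel between the two groups of a cell. Each family is maximized with probability $1/2$, entering with a plus sign, and is otherwise minimized, entering with a minus sign. Therefore,

$$
\mathbb E\,Q(\pi)=2\sum_F\operatorname{osc}(F)+\beta U .
$$

By (C.1) and (C.2), some ordering satisfies

$$
a(\pi)-a_0\ge2c\gamma-\frac{2J|U|}{n^2}\ge2c\gamma-\frac{2\sqrt{J\log n}}{n}.
$$

The last term is $o(\gamma)$, uniformly over $m\le n^{1-\epsilon}$. This proves the upward bound. Replacing each $W_i$ by $-W_i$ proves the downward bound. ∎

### C.3 Proof of Theorem 4.2

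For part (i), apply Theorem 3.1 with $k=2$ and $L=n\log n$. Since $m\le n$, the quantity $h$ is at most a multiple of $n\log n/m$, with a constant that depends only on $\delta$.

For part (ii), suppose first that $dm\le n\log n$. Then $\rho(d,m)\le2\log n/m$. The Lasso problem is $d$-regular by Lemma B.1. Apply Theorem 2.1 with $L=n\log n$. Since $g\log k\le m$ and $m\ge\log n$, the estimate can be moved by at least $c\log n/m$ in either direction.

Suppose instead that $dm>n\log n$. Then $d>n^\epsilon$ and $\rho(d,m)\le2\sqrt{d\log n/(nm)}$. The series problem with $J=\lceil d\rceil$ is $d$-regular by Lemma B.1, for a sufficiently large $A_0$. Part (ii) of Theorem 4.1, applied with $\epsilon/2$ in place of $\epsilon$, gives the result. ∎
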